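# The Minimax Regret of Capped Losses in Online Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Capped $L_p$ losses protect online multi-task learners from adversarial noise, but the available guarantees concern a reweighted convex surrogate. We determine the minimax regret of the capped loss itself, up to logarithmic factors. Although this loss is not convex, it is learnable in arbitrarily high dimension, with regret $\tilde\Theta(T^{2/(2+p)})$. More generally, when a concave link is applied to convex Lipschitz losses, the regret is determined by the second differences of the link. A hard cap costs $T^{2/3}$, while a smooth cap retains $\sqrt T$. Under a nuclear-norm constraint on $m\le T$ tasks, the regret *per task* can rise to $\tilde\Theta(m^{p/(2+p)}T^{2/(2+p)})$, and no convex constraint is worse. All lower bounds hold for i.i.d. data.

## 1 Introduction

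Online multi-task learning trains $m$ related models on streaming data. Yang and Li (2020) combine two devices for this problem. A nuclear norm ties the models together, and each convex loss $f_t^i$ is passed through the link $h(x)=\min(x^p,\xi)$ to limit the influence of outliers. In constrained form, the objective is

$$
\min_{W\in\mathcal K}\ \sum_{t=1}^T \ell_t(W),\qquad \ell_t(W)=\frac1m\sum_{i=1}^m h\big(f_t^i(w^i)\big), \tag{1}
$$

where $W=[w^1,\dots,w^m]\in\mathbb R^{d\times m}$.

Their algorithm descends on the reweighted loss $\gamma_tf_t$, with $\gamma_t=h'(f_t(w_t))$, and their $O(\sqrt T)$ bound is stated for convex losses. Such a bound does not transfer to (1). Concavity gives
$$h(f_t(w_t))-h(f_t(u))\ \ge\ \gamma_t\big(f_t(w_t)-f_t(u)\big),$$
so the reweighted regret bounds the capped regret from below. We ask what regret is achievable for (1) itself.

Existing theory leaves a wide gap. Exponential weights on a net or a continuum gives $\tilde O(\sqrt{dT})$ for one task (Krichene et al. 2015), which is vacuous when $d\ge T$. Oracle-based non-convex methods also pay a power of $d$ (Suggala and Netrapalli 2020). Sequential covering removes the dimension for losses of a linear prediction (Rakhlin, Sridharan and Tewari 2015), but general convex losses have no dimension-free uniform convergence (Shalev-Shwartz et al. 2009; Feldman 2016). Robust online convex optimization measures uncapped losses and pays for corrupted rounds (van Erven et al. 2021; Zhang and Cutkosky 2025). To our knowledge, it was not known whether (1) admits any sublinear regret bound independent of $d$.

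Our contributions are the following.

1. We give an algorithm with dimension-free regret for every concave link and every convex constraint.
2. For independent tasks, we prove a matching lower bound in every dimension.
3. We show that a nuclear-norm ball is as hard as any convex constraint. Each task then needs $\Omega(m)$ examples before its average regret becomes small.

**Table 1.** Minimax regret per task, up to logarithms and constants depending on the link. The first row is classical (Zinkevich 2003). The last column has $m\le T$, radius $m/2$ and large $d$.

| Link | One task, dimension $d$ | One task, large $d$ | Nuclear ball |
|---|---|---|---|
| $x$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Smooth, nonlinear | $\sqrt T$ | $\sqrt T$ | $\sqrt{mT}$ |
| $\min(x,1)$ | $\min\{d^{1/4}\sqrt T,\ T^{2/3}\}$ | $T^{2/3}$ | $m^{1/3}T^{2/3}$ |
| $\min(x^p,1)$ | $\min\{d^{\frac{2-p}4}\sqrt T,\ T^{\frac2{2+p}}\}$ | $T^{\frac2{2+p}}$ | $m^{\frac p{2+p}}T^{\frac2{2+p}}$ |

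## 2 Algorithm

An adversary fixes the losses in advance. At round $t$, the learner draws $W_t\in\mathcal K$ and then observes the functions $f_t^1,\dots,f_t^m$. Its regret per task is
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t(W_t)-\min_{U\in\mathcal K}\sum_{t=1}^T\ell_t(U).
$$
Let $\mathcal R(\mathcal K,T)$ be the minimax value, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. We assume:

- Each $f_t^i:\mathbb R^d\to[0,\infty)$ is convex and 1-Lipschitz.
- The set $\mathcal K\subseteq\mathbb B^m$ is nonempty, closed and convex.
- The link $h$ is continuous, concave and nondecreasing on $[0,\infty)$, with $h(0)=0$ and $h(1)=1$.

Other Lipschitz constants, radii and caps reduce to this case by rescaling $h$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Concavity gives $|h(x)-h(y)|\le h(|x-y|)$, so the losses of two decisions differ by at most 2 on each task.

### 2.1 Curvature of the Link

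Define
$$
G(y,\delta)=2h(y+\delta)-h(y)-h(y+2\delta),\qquad \omega(\delta)=\max_{y\ge0}G(y,\delta),\qquad \nu(\delta)=\omega(\delta)+\delta^2 .
$$
The maximum exists because $G(\cdot,\delta)$ is continuous, nonnegative and tends to zero. Write $\omega_k=\omega(k^{-1/2})$ and $\nu_k=\nu(k^{-1/2})$.

The tangent weight $h'(x)$ may be unbounded, so we use the secant weight
$$\gamma_\delta(x)=\frac{h(x+\delta)-h(x)}{\delta}\in\big[0,\ h(\delta)/\delta\big].$$

**Lemma 1.** *Let $0<\delta\le1$.*

(a) *$\omega$ is nondecreasing, $\omega(\delta)\le h(\delta)$, and $\omega(2\delta)\le4\omega(\delta)$.*

(b) *If $x,y\ge0$ and $|x-y|\le\delta$, then $h(y)\ge h(x)+\gamma_\delta(x)(y-x)-\omega(\delta)$.*

(c) *$h(\delta)^2\le7\nu(\delta)$.*

*Proof.* (a) Almost everywhere, $\partial_\delta G=2h'(y+\delta)-2h'(y+2\delta)\ge0$. Also $G(y,\delta)\le h(y+\delta)-h(y)\le h(\delta)$. The last claim follows from
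$$G(y,2\delta)=G(y,\delta)+2G(y+\delta,\delta)+G(y+2\delta,\delta).$$

(b) The function $\psi(z)=h(z)-\gamma_\delta(x)z$ is concave, with $\psi(x)=\psi(x+\delta)$. It is therefore at least $\psi(x)$ on $[x,x+\delta]$ and at most $\psi(x)$ beyond that interval. This settles the case $y\ge x$. For $y<x$, it gives
$$\omega(\delta)\ge2\psi(y+\delta)-\psi(y)-\psi(y+2\delta)\ge\psi(x)-\psi(y).$$

(c) Put $\mu=\max\{\delta,\sqrt{\omega(\delta)}\}\le1$ and $n=\lfloor1/\mu\rfloor$. Successive increments of $h$ on the grid $\delta\mathbb N$ fall by at most $\omega(\delta)$. Hence $1\ge h(n\delta)\ge nh(\delta)-n^2\omega(\delta)/2$, and so $h(\delta)\le 5\mu/2$. ∎

**Remark 1.** For $h(x)=\min(x^p,1)$ with $p<1$, taking $y=0$ gives $(2-2^p)\delta^p\le\omega(\delta)\le\delta^p$. For $p=1$, taking $y=1-\delta$ gives $\omega(\delta)=\delta$. A nonlinear link with bounded second derivative, such as $2x/(1+x)$, has $\omega(\delta)=\Theta(\delta^2)$.

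### 2.2 Reweighted Descent with Corrections

An *expert* $\pi$ is specified by a scale $\delta\le1$, a budget $B$ and a pattern $\sigma\in\{-1,0,1\}^{T\times m}$. It starts at a fixed point of $\mathcal K$. At its own iterate $W_t$, it selects $g_t^i\in\partial f_t^i(w_t^i)$ by a fixed rule and updates

$$
W_{t+1}=\mathrm{proj}_{\mathcal K}\big[w_t^i-\theta_t^ig_t^i\big]_{i\le m},\qquad
\theta_t^i=\begin{cases}\gamma_\delta(f_t^i(w_t^i))/B,&\sigma_t^i=0,\\ \delta\,\sigma_t^i,&\sigma_t^i\ne0.\end{cases} \tag{2}
$$

The projection is in Frobenius norm. The expert thus runs reweighted descent, with perceptron corrections at guessed times. Guessing update times is the device of Ben-David, Pál and Shalev-Shwartz (2009).

Let $\ell_t(\pi)$ be the loss of the expert, and let $|\sigma|$ count the nonzero entries of $\sigma$. Given a comparator $U$, set
$$
D=\sum_t\big(\ell_t(U)-\ell_t(\pi)\big),\qquad V=\sum_t\big(\ell_t(U)-\ell_t(\pi)\big)^2,\qquad N=|\sigma|/m .
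$$

**Lemma 2.** *Suppose $B\ge T\nu(\delta)$ and $B\delta^2\ge10$. For every loss sequence and every $U\in\mathcal K$, some pattern $\sigma$ satisfies*
$$V+2N\delta^2B\le8D+88B. \tag{3}$$

*Proof.* Construct $\sigma$ along the trajectory. For a pair $(t,i)$, drop the indices and put
$$\tau=\langle g,w-u\rangle,\qquad \gamma=\gamma_\delta(f(w)),\qquad z=h(f(u))-h(f(w)).$$
Set $\sigma=\operatorname{sign}\tau$ if $|\tau|>\delta$, and $\sigma=0$ otherwise.

Before projection, a correction lowers $\|w-u\|^2$ by at least $\delta^2$. An ordinary step changes it by at most $-2\gamma\tau/B+\gamma^2/B^2$. Projection does not increase $\|W-U\|_F^2$, which starts at no more than $4m$. Let $L=\frac1m\sum_{(t,i):\sigma=0}\gamma\tau$. Telescoping and using Lemma 1(c),
$$
L\le2B-\frac{N\delta^2B}{2}+\frac{Th(\delta)^2}{2B\delta^2}\le3B-\frac{N\delta^2B}{2}. \tag{4}
$$

Consider an ordinary step. Convexity gives $f(u)\ge(f(w)-\tau)_+$. By monotonicity of $h$ and Lemma 1(b),
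$$P:=z+\gamma\tau+\omega(\delta)\ge0.$$
Both $|\gamma\tau|$ and $\omega(\delta)$ are at most $h(\delta)\le1$, so $P\le4$. Consequently $z^2\le2P^2+8h(\delta)^2\le8P+8h(\delta)^2$, which implies
$$z^2/8\le z+\gamma\tau+8\nu(\delta).$$
At a correction, $|z|\le2$ gives $z^2/8\le z+5/2$.

Sum over rounds and average over tasks. By Jensen's inequality,
$$V/8\le D+L+8B+5N/2.$$
Now apply (4) and $5N/2\le N\delta^2B/4$. ∎

**Remark 2.** The experts need not approximate the losses of $U$. Inequality (3) says that if the chosen expert is far from $U$, or needs many corrections, then it outperforms $U$ by a proportional amount. Bounding a variance through a nonnegative convexity remainder, here $P$, is related to the analysis of empirical risk minimization by Carmon, Livni and Yehudayoff (2024).

### 2.3 Chained Aggregation

Let $\Lambda=1+\ln T$ and $\delta_j=2^{1-j}$. Choose $J\ge1$, $\eta\le1/2400$ and $B$ so that
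$$B\ge T\nu(\delta_J),\qquad \eta^2B\ge m\Lambda\delta_J^{-2}. \tag{5}$$
Put $B_j=4^{J-j}B$ and $\eta_j=4^{j-J}\eta$, so that $\eta_jB_j=\eta B$. By Lemma 1(a), condition (5) also holds for $(B_j,\eta_j,\delta_j)$ at every $j\le J$.

The class $\mathcal E$ contains all experts $(\delta_j,B_j,\sigma)$ with $j\le J$. Their code lengths are
$$\mathrm{len}=j+m+|\sigma|\ln(2T).$$
When $m=1$, we may also include the constant experts in an $\epsilon$-net of $\mathcal K$ of size at most $(3/\epsilon)^d$, each with length $1+d\ln(3/\epsilon)$. Since $\sum_\sigma(2T)^{-|\sigma|}\le e^m$, in both cases $\sum_{\pi}e^{-\mathrm{len}(\pi)}\le1$.

> **Algorithm 1: Chained Reweighted Descent**
>
> Fix any $\pi_0\in\mathcal E$. For $t=1,\dots,T$:
>
> 1. For $j=1,\dots,J+1$, form the transition probabilities
> $$P_t^j(\pi'\mid\pi)\propto\exp\Big(-\mathrm{len}(\pi')-\sum_{s<t}\big[z_s^j(\pi,\pi')+2z_s^j(\pi,\pi')^2\big]\Big).$$
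> 2. Starting from $\pi_0$, draw one transition from each of $P_t^1,\dots,P_t^{J+1}$. Play the iterate of the last expert.
> 3. Observe the losses and set $M_t^{J+1}(\pi)=\ell_t(\pi)$. For $j=J+1,\dots,1$, compute
> $$M_t^{j-1}(\pi)=\sum_{\pi'}P_t^j(\pi'\mid\pi)M_t^j(\pi'),\qquad z_t^j(\pi,\pi')=\eta_j\big(M_t^j(\pi')-\ell_t(\pi)\big).$$
> 4. Advance the experts by (2).

The layers follow algorithmic chaining (Cesa-Bianchi et al. 2017). The quadratic term follows second-order expert methods (Koolen and van Erven 2015).

**Lemma 3.** *For all $\pi_1,\dots,\pi_{J+1}\in\mathcal E$, the expected total loss of Algorithm 1 is at most*
$$
\sum_t\ell_t(\pi_{J+1})+\sum_{j=1}^{J+1}\Big[\frac{\mathrm{len}(\pi_j)}{\eta_j}+4\eta_j\sum_t\big(\ell_t(\pi_j)-\ell_t(\pi_{j-1})\big)^2\Big].
$$

*Proof.* Every $z_t^j$ lies in $[-1/8,1/8]$, where $e^{-z-2z^2}\le1-z-z^2$. Fix $j$, and let $\bar z_t$ be the mean of $z_t^j(\pi_{j-1},\cdot)$ under $P_t^j(\cdot\mid\pi_{j-1})$.

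The normalizer of this distribution starts at no more than 1. By Jensen's inequality, round $t$ multiplies it by at most $\exp(-\bar z_t-\bar z_t^2)$. Comparing with the final weight of $\pi_j$ gives
$$\sum_t(\bar z_t+\bar z_t^2)\le\mathrm{len}(\pi_j)+\sum_t\big[z_t^j(\pi_{j-1},\pi_j)+2z_t^j(\pi_{j-1},\pi_j)^2\big].$$

Define $\Phi_j=\sum_t\big[M_t^j(\pi_j)+\eta_{j+1}(M_t^j(\pi_j)-\ell_t(\pi_j))^2\big]$. Divide the last inequality by $\eta_j$, and use $(a+b)^2\le2a^2+2b^2$ and $\eta_{j+1}=4\eta_j$. This yields
$$\Phi_{j-1}\le \Phi_j+\frac{\mathrm{len}(\pi_j)}{\eta_j}+4\eta_j\sum_t\big(\ell_t(\pi_j)-\ell_t(\pi_{j-1})\big)^2.$$
The expected loss is $\sum_tM_t^0(\pi_0)\le \Phi_0$, and $\Phi_{J+1}=\sum_t\ell_t(\pi_{J+1})$. ∎

**Theorem 1.** *With suitable parameters, Algorithm 1 has the following guarantees.*

(a) *For every $d$, $m$, $\mathcal K$ and integer $k\ge1$,*
$$\mathrm{Reg}_T\lesssim T\nu_k+mk\Lambda^3.$$

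(b) *Suppose $m=1$ and $d\le T\nu_d$. Choose $\epsilon\in(0,1]$ with $h(\epsilon)\le T^{-1/2}$, and put $\Lambda_h=\Lambda+\ln(3/\epsilon)$. Then*
$$\mathrm{Reg}_T\lesssim\Lambda_h^2\sqrt{dT\nu_d}.$$

*Proof.* Let $U$ be the best comparator. For $j\le J$, let $\pi_j$ be the expert supplied by Lemma 2 for $(\delta_j,B_j)$, with quantities $D_j,V_j,N_j$. By (5),
$$\mathrm{len}(\pi_j)\le m\Lambda(2\delta_j^{-2}+N_j)\le\eta_j^2B_j(2+N_j\delta_j^2).$$
Together with (3), this gives
$$\kappa_j:=\frac{\mathrm{len}(\pi_j)}{\eta_j}+40\eta_jV_j\le320\,\eta_j(D_j)_++3522\,\eta B. \tag{6}$$

Let $j^*$ maximize $D_j$. Apply Lemma 3 to the chain that follows $\pi_1,\dots,\pi_{j^*}$ and then stays at $\pi_{j^*}$. Its $j$-th sum of squares is at most $2V_j+2V_{j-1}$ for $j\le j^*$, where $V_0\le4T\le4B_1$. The layers after $j^*$ cost at most $\kappa_{j^*}/3$ in total. Thus
$$\mathrm{Reg}_T\le-D_{j^*}+32\eta B+\frac43\sum_{j\le j^*}\kappa_j.$$
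Since $\frac43\cdot320\sum_{j\le J+1}\eta_j\le2276\,\eta\le1$, we obtain
$$\mathrm{Reg}_T\le(-D_{j^*})_++O(J\eta B). \tag{7}$$

(a) We may assume $k\le2T$, since the regret never exceeds $2T$. Take the least $J$ with $\delta_J^{-2}\ge k$, and set
$$\eta=\frac1{2400J},\qquad B=T\nu_k+\frac{4mk\Lambda}{\eta^2}.$$
Then (5) holds and $J\lesssim\Lambda$. By (3), $D_{j^*}\ge D_J\ge-11B$, so (7) is $O(B)$.

(b) Take $J$ as above with $k=d$, and set
$$\eta=\frac1{2400}\sqrt{\frac d{T\nu_d}},\qquad B=\frac{4d\Lambda_h}{\eta^2}.$$
Again (5) holds and $J\lesssim\Lambda$. Include the net, and let $\pi_{J+1}$ be its point nearest to $U$. Then $V_{J+1}\le1$, $D_{J+1}\ge-\sqrt T$ and $\mathrm{len}(\pi_{J+1})\le\eta^2B$, so (6) holds at level $J+1$.

Let $j^*$ range up to $J+1$. Now (7) is $O(\sqrt T+J\Lambda_h\sqrt{dT\nu_d})$, and $d\nu_d\ge1$. ∎

**Remark 3.** Algorithm 1 takes exponential time. Minimizing sums of clipped convex functions is NP-hard (Barratt, Angeris and Boyd 2020), and a similar obstruction applies here.

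Let $h(x)=\min(x^p,1)$ and $a=d^{-1/2}$. For a random arc $(i,j)$ of a digraph on $d$ vertices, use
$$f(w)=1-a+\max\{0,\ a-w_i,\ a+w_j\}.$$
The capped loss is 1 unless $w_i>0>w_j$. It attains its minimum $(1-a)^p$ at every point of $\{\pm a\}^d$ that cuts the arc. A decision whose signs are not a maximum directed cut therefore has excess risk at least $pd^{-5/2}$. So a polynomial-time learner with regret $\mathrm{poly}(d)\,T^{1-c}$, for some $c>0$, would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 3 Independent Tasks

When $\mathcal K=\mathbb B^m$, the minimax regret per task equals that of one task. The learner can run separate copies, and the adversary can give all tasks the same losses. We therefore take $m=1$.

With convex losses, a learner can hedge among many candidates by playing their average. Our lower bound uses the curvature of $h$ to charge for this averaging. It has two ingredients.

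- **Pinning losses.** Let $y_0$ attain $\omega(\delta)$. For a coordinate $w_l$, use $f(w)=y_0+(\delta\pm w_l)_+$ with a fair sign, and write $\phi(w_l)=\mathbb E\,h(f(w))$. The function $\phi$ is even, concave on $[-\delta,\delta]$ and nondecreasing beyond $\delta$. Also $\phi(0)-\phi(\delta)=\omega(\delta)/2$. Hence
$$\phi(w_l)\ge\phi(\delta)+\tfrac12\omega(\delta)\,(1-|w_l|/\delta)_+. \tag{8}$$

- **Testing losses.** These adapt the construction of Feldman (2016). Let $Q_n=\{\pm n^{-1/2}\}^n$, and let $\mathcal C\subseteq Q_n$ be a maximal set with pairwise inner products at most $1/2$. Hoeffding's inequality gives $|\mathcal C|\ge e^{n/8}$. For $S\subseteq\mathcal C$, call $s\in Q_n$ *exposed* if $\langle s,v\rangle\le7/8$ for all $v\in S$. Define
$$f_S(w)=\max\Big\{0,\ \max_{s\text{ exposed}}\langle s,w\rangle-\tfrac78\Big\}.$$
This function is convex and 1-Lipschitz. It vanishes on $S$ and is at most $1/8$ on the unit ball.

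We hide a uniformly random codeword $v^*$. A testing round draws $S$ by including the codewords independently: $v^*$ with probability $1/2+\varepsilon$, and every other codeword with probability $1/2$.

Codewords are at distance at least 1 from each other. Each $s\in Q_n$ therefore has inner product above $7/8$ with at most one codeword, which we call $\hat v(s)$ when it exists. It follows that
$$\Pr(s\text{ is exposed})\ge1/2\quad\text{unless }\hat v(s)=v^*. \tag{9}$$

**Lemma 4.** *Suppose each of $T$ independent rounds is a testing round with probability $q$, and otherwise has a law not depending on $v^*$. If $Tq\varepsilon^2\le n/200$, every estimator misses $v^*$ with probability at least $1/4$.*

*Proof.* Given $v^*$, the divergence of the data from the law with $\varepsilon=0$ is at most $4Tq\varepsilon^2\le n/50$. By convexity and data processing, a success probability of at least $3/4$ would force
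$$n/50\ge\mathrm{kl}\big(\tfrac34\,\big\|\,1/|\mathcal C|\big)\ge\tfrac16\ln|\mathcal C|\ge n/48.$$
The middle inequality is a direct computation for $|\mathcal C|=2$. For $|\mathcal C|\ge3$, it follows from $\mathrm{kl}\ge\frac34\ln|\mathcal C|-0.57$. ∎

**Theorem 2.** *For every integer $1\le k\le d$,*
$$\mathcal R(\mathbb B,T)\gtrsim\sqrt T+\min\big\{T\omega_k,\ \sqrt{kT\omega_k}\big\}.$$

*Proof.* For the second term, assume $\omega_k>0$. Work in the first $k$ coordinates, with $n=k$, $\delta=k^{-1/2}$ and $q=\omega_k/32$. Each round is a testing round with probability $q$. Otherwise it pins a uniformly random coordinate.

For a decision $w$, let $s\in Q_k$ have the signs of $w$, breaking ties arbitrarily. Put $\zeta=\frac1k\sum_l(1-|w_l|/\delta)_+$, so that $\langle s,w\rangle\ge1-\zeta$. Write $h_0=h(1/8)\in[1/8,1]$. If $s$ is exposed, concavity gives
$$h(f_S(w))\ge h\big((\tfrac18-\zeta)_+\big)\ge h_0-8\zeta.$$
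By (8), the risk of $w$ is at least
$$(1-q)\phi(\delta)+qh_0\Pr(s\text{ is exposed})+\zeta\Big[\frac{(1-q)\omega_k}2-8q\Big].$$
The bracket is nonnegative. The risk of $v^*$ is at most $(1-q)\phi(\delta)+qh_0(1/2-\varepsilon)$. By (9), $w$ has excess risk at least $q\varepsilon/8$ unless $\hat v(s)=v^*$. In that remaining case, $s$ is exposed with probability $1/2-\varepsilon$, so the excess risk is nonnegative.

Take $\varepsilon=\min\{1/2,\sqrt{k/(200qT)}\}$ and apply Lemma 4 to each decision. The expected regret is at least $Tq\varepsilon/32$.

For the first term, hide a sign $b$. Use $f(w)=(1/2-yw_1)_+$, where $y\in\{\pm1\}$ equals $b$ with probability $1/2+\varepsilon$. Subadditivity of $h$ shows that the two possible losses sum to at least 1. Hence $w_1=b/2$ is optimal, with risk $1/2-\varepsilon$, while $bw_1\le0$ gives risk at least $1/2$.

For $\varepsilon=1/(8\sqrt T)$, the divergence from fair labels is at most $1/16<\mathrm{kl}(\frac34\|\frac12)$. Each decision thus satisfies $bw_1\le 0$ with probability at least $1/4$, and the regret is at least $\sqrt T/32$. ∎

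**Theorem 3.** *Let $k_*$ be the least positive integer with $k_*\ge T\nu_{k_*}$, and let $k=\min(d,k_*)$. For every link,*
$$\sqrt{kT\nu_k}\ \lesssim\ \mathcal R(\mathbb B,T)\ \lesssim\ \Lambda_h^3\sqrt{kT\nu_k}.$$
*If $d\ge k_*$, then $k_*\lesssim\mathcal R(\mathbb B,T)\lesssim k_*\Lambda^3$.*

*Proof.* First, $T\nu_k\ge k/8$. This is immediate if $k<k_*$ or $k=1$. Otherwise, Lemma 1(a) gives $T\nu_k\ge T\nu_{k-1}/4>(k-1)/4$.

If $\omega_k\le1/k$, then $\sqrt{kT\nu_k}\le\sqrt{2T}$. If $\omega_k>1/k$, then $\omega_k\ge\nu_k/2$. In both cases Theorem 2 gives the lower bound.

If $k=k_*$, then $k/8\le T\nu_k\le k$, and Theorem 1(a) gives the upper bound. If $k<k_*$, then $d<T\nu_d$, and Theorem 1(b) applies. ∎

**Remark 4.** For the links of Remark 1, $\Lambda_h=O(\Lambda)$, and Theorem 3 gives the single-task entries of Table 1. The lower bounds apply to the excess risk of any batch estimator, and a uniformly random iterate converts the upper bounds. In high dimension, excess risk $\varepsilon$ for the capped $L_p$ loss therefore takes $\tilde\Theta(\varepsilon^{-1-2/p})$ examples.

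**Remark 5.** Yang and Li also assume bounded supergradients of $h$, which for $p<1$ keeps the losses above some $f_0>0$. Suppose $f_0^p<\xi$. The effective link $h(f_0+x)-h(f_0)$ is then Lipschitz, with a corner at the cap. So $\omega(\delta)=\Theta(\delta)$, and the dimension-free regret is $\tilde\Theta(T^{2/3})$. Smoothing the corner restores $\tilde O(\sqrt T)$.

## 4 Nuclear-Norm Coupling

Theorem 1(a) contains a factor $m$, although the regret is already averaged over tasks. With convex losses, projected gradient descent has regret $O(\sqrt T)$ per task on every $\mathcal K$. We show that capping makes the factor necessary for
$$\mathcal K_*=\{W\in\mathbb B^m:\ \|W\|_*\le m/2\}.$$

**Theorem 4.** *Let $m\ge2$ be a power of two, let $k\ge1$ be an integer, and let $d\ge mk$. Then*
$$\mathcal R(\mathcal K_*,T)\gtrsim\min\{T\omega_k,\ mk\}.$$

Half of the tasks will each commit to $k$ signs. The constraint then forces the other half to display all these signs together, and we test them there.

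*Proof.* Put $r=m/2$, $n=rk$ and $\delta=1/(2\sqrt k)$. We use only $r+n\le d$ rows.

**Comparator.** Let $H$ be an orthogonal $r\times r$ matrix with entries $\pm r^{-1/2}$. Split $\mathbb R^n$ into $r$ blocks of size $k$. For $v\in Q_n$, let the $i$-th column of $X(v)\in\mathbb R^{n\times r}$ equal $\sqrt r\,v$ on block $i$ and zero elsewhere. Then
$$X(v)^\top X(v)=I,\qquad X(v)He_j=\Sigma_jv,$$
where the diagonal sign matrix $\Sigma_j$ multiplies block $i$ by $\sqrt rH_{ij}$. Define the comparator, and partition any decision, by
$$2U=\begin{pmatrix}I&H\\X(v^*)&X(v^*)H\end{pmatrix},\qquad 2W=\begin{pmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{pmatrix}.$$
The matrix $U$ has $r$ nonzero singular values, all equal to 1, and its columns have norm $1/\sqrt2$. Thus $U\in\mathcal K_*$.

**Losses.** Set $\varepsilon=1/2$ and $q=\min\{\omega(\delta)/2,\ n/(50T)\}$. There are three kinds of rounds, and a task that is not mentioned receives zero loss.

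- With probability $q$, draw one set $S$. Each task $r+j$ receives $\frac12f_S(\Sigma_jW_{22}e_j)$.
- With probability $(1-q)/2$, each task $i\le r$ receives a pinning loss at scale $\delta$ on a random coordinate of block $i$.
- With probability $(1-q)/2$, each task $i\le r$ receives $\frac13(1-\langle e_i,W_{11}e_i\rangle)_+$, and each task $r+j$ receives $\frac13(1-\langle He_j,W_{12}e_j\rangle)_+$.

Each loss is convex and 1-Lipschitz in its own column of $W$. Losses of the first and third kinds vanish at $U$. On $\mathcal K_*$ they lie in $[0,1]$, where $h(x)\ge x$. By (8), $U$ also minimizes the expected loss of the second kind. So every kind contributes nonnegative excess risk.

**Effect of the constraint.** Fix $W\in\mathcal K_*$. Let $s\in Q_n$ have, on block $i$, the signs of $W_{21}e_i$. Write $X=X(s)$ and
$$a_{11}=\frac{\operatorname{tr}W_{11}}r,\quad a_{12}=\frac{\langle H,W_{12}\rangle}r,\quad a_{21}=\frac{\langle X,W_{21}\rangle}r,\quad a_{22}=\frac{\langle XH,W_{22}\rangle}r.$$
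For every angle $\theta$, the matrix
$$\begin{pmatrix}\cos\theta\,I&\sin\theta\,H\\ \sin\theta\,X&-\cos\theta\,XH\end{pmatrix}$$
has orthonormal columns. Its inner product with $2W$ is therefore at most $2\|W\|_*\le2r$. Maximizing over $\theta$ gives
$$(a_{11}-a_{22})^2+(a_{12}+a_{21})^2\le4. \tag{10}$$

**Excess risk.** Let $\zeta=2^{-12}$. If $a_{11}$ or $a_{12}$ is below $1-\zeta$, the third kind of round contributes at least $\zeta/24$. The quantity $a_{21}$ is the average of $|w_l^i|/\delta$ over the pinned coordinates. If it is below $1-\zeta$, then by (8) the second kind contributes at least $\zeta\omega(\delta)/16$.

Otherwise, (10) forces $a_{22}\ge1-\zeta-\sqrt{8\zeta}\ge15/16$. Since
$$a_{22}=\frac1r\sum_j\langle s,\Sigma_jW_{22}e_j\rangle,$$
the last $r$ tasks have average testing loss at least $1/32$ whenever $s$ is exposed. By (9), the first kind of round then contributes at least $q/128$, unless $\hat v(s)=v^*$.

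In all cases, the excess risk is at least $\zeta q/12$ unless the decision identifies $v^*$. Lemma 4 gives regret at least $\zeta qT/48$. Finally, $\omega(\delta)\ge\omega_k/4$ by Lemma 1(a). ∎

**Remark 6.** Suppose $\omega(\delta)=\Theta(\delta^\alpha)$ with $0<\alpha\le2$, and let $d\ge2\max(m,T)$. Taking $k=\lceil(T/m)^{2/(2+\alpha)}\rceil$ in Theorems 1(a) and 4 gives
$$\mathcal R(\mathcal K_*,T)=\tilde\Theta\Big(\min\big\{T,\ m^{\frac\alpha{2+\alpha}}T^{\frac2{2+\alpha}}\big\}\Big).$$
In particular, the regret is linear while $T\le m$. This cost comes from requiring every decision to be feasible. A learner allowed to play in $\mathbb B^m$ competes with $\mathcal K_*$ at the single-task rate.

## 5 Conclusion

Capped convex losses are learnable without dependence on the dimension, at a rate set by the second differences of the link. A corner or an $L_p$ singularity raises the exponent of the regret, while a smooth link preserves $\sqrt T$. A nuclear-norm constraint can add a polynomial factor in the number of tasks.

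Our bounds leave logarithmic gaps, and we have not determined the rate for smaller nuclear-norm radii. The lower bounds use general convex losses, so the hinge loss of a linear classifier may admit better rates.
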